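# Multiterminal Cuts from Two-Terminal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every division of the $k$ terminals of an undirected edge-weighted graph into two groups gives an ordinary minimum cut problem. We ask how much the solutions to these problems reveal about the minimum multiterminal cut. Unions of such cuts cannot beat the classical guarantee of $2-2/k$ unless $k$ is 4 or 8. We show that letting the cuts vote beats it for every $k\ge4$, with a guarantee that is always below $32/17<1.883$. The algorithm uses fewer than $2k$ maximum flows and no linear program, and $O(\log k)$ flows suffice for a guarantee of 1.9. The analysis also shows that two graphs with the same two-terminal cut weights have multiterminal optima within a factor of $32/17$. For arbitrary $k$, this factor cannot be reduced below $8/5$.

## 1. Introduction

A *network* is an undirected graph $G=(V,E)$ with positive edge weights $w(e)$ and $k\ge3$ terminals $s_1,\dots,s_k$. A *multiterminal cut* is a set of edges that meets every path between distinct terminals. We write $opt(G)$ for the least weight of such a set.

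A *split* is a vector $\sigma\in\{-1,1\}^k$. It is *balanced* if its entries sum to zero. A *minimum cut* for $\sigma$ is a lightest set of edges separating the terminals with $\sigma_i=1$ from those with $\sigma_i=-1$. It can be found by one maximum flow computation, and we denote its weight by $\lambda(\sigma)$ or $\lambda_G(\sigma)$. For the two constant splits this weight is zero.

Dahlhaus, Johnson, Papadimitriou, Seymour, and Yannakakis [6] proved that computing $opt(G)$ is NP-hard. They also showed that a union of minimum cuts, each isolating one terminal, comes within a factor of $2-2/k$. Their last section reports an observation of Alon: unions of minimum cuts for balanced splits achieve $4/3$ when $k=4$ and, using the rows of a Hadamard matrix, $12/7$ when $k=8$. They add that the idea gives no gain for any other $k$.

This leaves two possible explanations. Perhaps the minimum cuts of splits, even all of them together, determine the optimum only up to a factor tending to 2. Or perhaps they determine it better, and taking a union wastes the information. We show that the second explanation is correct. Let

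$$\rho_k=\Bigl(2-\frac2k\Bigr)\frac{16k-12}{17k-15}.$$

Then $\rho_3=4/3$, $\rho_k<2-2/k$ for every $k\ge4$, and $\rho_k<32/17$ for every $k$.

**Theorem 1.**

(a) There is a deterministic polynomial time algorithm that computes minimum cuts for fewer than $2k$ splits and returns a multiterminal cut, contained in their union, of weight at most $\rho_k\,opt(G)$. The splits depend only on $k$.

(b) For any fixed $\varepsilon>0$, the guarantee $(1+\varepsilon)\rho_k$ can be obtained with $O(\log k)$ splits.

The splits in Part (a) are again the rows of a Hadamard matrix. The change is that each cut casts a vote, at every vertex, for the terminals on that vertex's side. The guarantee improves on Alon's for $k=8$, although not for $k=4$.

The analysis bounds the optimum in terms of the weights $\lambda(\sigma)$ alone.

**Theorem 2.** Let $\bar\lambda$ be the average of $\lambda_G(\sigma)$ over all $2^k$ splits. Then

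$$2\bar\lambda\le opt(G)\le2\rho_k\bar\lambda .$$

In particular:

(a) Some split has $\lambda_G(\sigma)\ge\frac{17}{64}\,opt(G)$.

(b) If two $k$-terminal networks satisfy $\lambda_G(\sigma)\le\lambda_{G'}(\sigma)$ for all $\sigma$, then $opt(G)\le\rho_k\,opt(G')$.

Part (a) is an analogue of the fact that every graph has a cut containing half its edges, which concerns the case where every vertex is a terminal. Part (b) applies to the *mimicking networks* of Hagerup et al. [9], which are designed to preserve all the weights $\lambda(\sigma)$.

Our remaining results are negative. The first confirms that unions cannot do better than was found in [6], however the splits are chosen.

**Theorem 3.** For every $k\ge3$ other than 4 and 8 and every $\varepsilon>0$, there is a $k$-terminal network in which any multiterminal cut that is a union of minimum cuts of splits weighs at least $(2-2/k-\varepsilon)\,opt(G)$. For $k=4$ and $k=8$ the same holds with $4/3$ and $12/7$ in place of $2-2/k$.

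The other two limit what any method can extract from the weights or from the cuts.

**Theorem 4.** For every $\varepsilon>0$ and all sufficiently large even $k$, there are $k$-terminal networks $H$ and $H'$ such that

(a) $\lambda_H(\sigma)\le(\frac5{16}+\varepsilon)\,opt(H)$ for every split, and

(b) $\lambda_H(\sigma)=\lambda_{H'}(\sigma)$ for every split, but $opt(H)\ge(\frac85-\varepsilon)\,opt(H')$.

**Theorem 5.** Let $\varepsilon>0$.

(a) For all sufficiently large even $k$, there is a $k$-terminal network in which the union of all minimum cuts of all balanced splits contains no multiterminal cut lighter than $(\frac85-\varepsilon)\,opt(G)$.

(b) There is a 5-terminal network in which the union of all minimum cuts of all splits contains no multiterminal cut lighter than $(\frac{48}{35}-\varepsilon)\,opt(G)$.

Thus the factor within which two-terminal cut weights determine the multiterminal optimum, for arbitrary $k$, lies between $8/5$ and $32/17$. We have not found its exact value.

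Theorem 1 does not improve the best guarantee for unrestricted polynomial time algorithms. That is 1.2787, due to Brakensiek et al. [3], and is obtained by rounding the linear program of Călinescu, Karloff, and Rabani [4]. For methods built only from two-terminal cuts, however, we know of no earlier guarantee bounded away from 2. Greedy splitting [16] and expansion moves [2] both have guarantees that are 2 in the limit. All the isolating cuts can be found for the price of $O(\log k)$ flows [12] (see also [8]), but this leaves the guarantee unchanged. For Theorem 2, the previous bounds we know are $2-2/k$ in Part (b), from isolating cuts, and asymptotically $1/4$ in Part (a), from isolating cuts and the multiflow theorem of Lovász [13] and Cherkassky [5].

Several of our tools are borrowed. Describing a vertex by its sides in a family of minimum cuts is the idea behind the construction in [9]. Rounding by a random threshold and a random order of the terminals comes from [4], and the connection between terminal cuts and Lipschitz maps is developed in [14]. Placing overlapping gadgets on all small sets of terminals follows the integrality gap constructions of [1,7].

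Section 2 proves Theorems 1 and 2. Section 3 treats unions, and Section 4 proves Theorems 4 and 5. Section 5 gives two further consequences and some open problems.

## 2. The Voting Heuristic

An *assignment* is a map $f:V\to\{1,\dots,k\}$ with $f(s_i)=i$ for all $i$. The edges whose ends receive different labels form a multiterminal cut, and every multiterminal cut contains one of this form. Similarly, we describe a minimum cut for $\sigma$ by a map $g_\sigma:V\to\{-1,1\}$ with $g_\sigma(s_i)=\sigma_i$.

We first turn the cuts into a vector of scores for each vertex, and then turn the scores into an assignment.

### 2.1. Scores

Let $\mathbf E$ denote the average over a given finite family of splits. Call the family *admissible* if

$$\mathbf E[\sigma_i\sigma_j]=0\qquad\text{and}\qquad \mathbf E[\sigma_i\sigma_j\sigma_l\sigma_m]\ge0$$

whenever the indices shown are distinct. The family of all splits is admissible.

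There is also a much smaller example. Let $r=\lceil\log_2k\rceil$, choose distinct vectors $b_1,\dots,b_k\in\mathbb F_2^r$, and for each $x\in\mathbb F_2^r$ take the split $\sigma_i=(-1)^{x\cdot b_i}$. A product of coordinates has average 1 if the corresponding vectors $b_i$ sum to zero, and average 0 otherwise. So this *Hadamard family* is admissible, and it has $2^r<2k$ members.

Fix an admissible family and a minimum cut $g_\sigma$ for each member. The *score* of terminal $i$ at vertex $v$ is

$$a_i(v)=\mathbf E[g_\sigma(v)\sigma_i].$$

Let $K$ be the convex set of vectors in $\mathbb R^k$ in which every four coordinates sum to at most $3/2$. (For $k=3$ this is all of $\mathbb R^3$.) Let $e_i$ be the $i$th unit vector.

**Lemma 2.1.** For any admissible family:

(a) $a(s_i)=e_i$ for every terminal, and $a(v)\in K$ for every vertex.

(b) $\displaystyle\sum_{uv\in E}w(uv)\,\|a(u)-a(v)\|_\infty\le2\,\mathbf E[\lambda(\sigma)]\le opt(G)$.

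**Proof.** We have $a_j(s_i)=\mathbf E[\sigma_i\sigma_j]$, so $a(s_i)=e_i$. Any four signs satisfy

$$|\sigma_1+\sigma_2+\sigma_3+\sigma_4|=\frac32+\frac12\sum_{1\le i<j\le4}\sigma_i\sigma_j-\frac12\,\sigma_1\sigma_2\sigma_3\sigma_4. \tag{1}$$

Indeed, both sides equal 4, 2, or 0 according as the signs divide 4–0, 3–1, or 2–2. The sum of four scores at $v$ is at most the average of the left side of (1), and by admissibility this is at most $3/2$. This proves (a).

For (b), each coordinate of $a(u)-a(v)$ is at most $\mathbf E|g_\sigma(u)-g_\sigma(v)|$ in absolute value. Multiplying by $w(uv)$ and summing gives the first inequality. Now let $f$ be an optimal assignment. The map $v\mapsto\sigma_{f(v)}$ defines a cut for $\sigma$. It uses only edges cut by $f$, and it uses each of them for exactly half the family. This gives the second inequality. □

The constraint defining $K$ is the source of our improvement. Three terminals can each score $1/2$ at one vertex, but four cannot come close to doing so. A contest among high-scoring terminals therefore has at most three participants, and it is cheaper to pick a winner than to cut the vertex off from all of them.

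### 2.2. Rounding the Scores

For $a\in K$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be its coordinates in sorted order, and define

$$X=a_{(1)}-a_{(2)},\qquad Y=a_{(1)}+a_{(2)}-\frac34,\qquad Z=\frac{a_{(1)}+a_{(2)}}2-a_{(3)}.$$

Given a threshold $t>0$, each of the following rules produces a *list* of at most three terminals.

**Rule A.** If $X>t$, list the top-scoring terminal. Otherwise the list is empty.

**Rule B.** Use the first case that applies.

1. If $Y\le t$, the list is empty.
2. If $X>t$, list the top terminal.
3. If $Z>t$, list the top two terminals.
4. Otherwise, list the top three terminals.

**Lemma 2.2.** For $a\in K$ and $t>0$, the lists do not depend on how ties are broken in sorting.

**Proof.** A list of size one requires $a_{(1)}-a_{(2)}=X>0$. A list of size two requires $X\le t<Z$, and then $a_{(2)}-a_{(3)}=Z-X/2>0$. A list of size three requires $Z\le t<Y$. In this last case there is nothing to prove if $k=3$, and otherwise the definition of $K$ gives

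$$a_{(3)}-a_{(4)}\ge a_{(1)}+a_{(2)}+2a_{(3)}-\frac32=2(Y-Z)>0.\qquad\square$$

The random choices in the next procedure are made once and used for all points.

**Procedure Round**

1. Choose a rule and a threshold as follows, with $t$ uniform in the stated interval.
   - With probability $(2k-3)/(17k-15)$, take Rule A and $t\in(0,\frac14)$.
   - With probability $(12k-9)/(17k-15)$, take Rule A and $t\in(\frac14,1)$.
   - With probability $(3k-3)/(17k-15)$, take Rule B and $t\in(0,\frac14)$.
2. Independently choose a uniformly random order of the terminals and a uniformly random *default* terminal.
3. For $a\in K$, let the label $R(a)$ be the member of its list that comes first in the order. If the list is empty, let $R(a)$ be the default.

**Lemma 2.3.** We always have $R(e_i)=i$, and for all $a,a'\in K$,

$$\Pr[R(a)\ne R(a')]\le\rho_k\,\|a-a'\|_\infty .$$

**Proof.** At $e_i$ we have $X=1$ and $Y=1/4$, so the list is always $\{i\}$.

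For the inequality, put $\eta=1-1/k$ and $c=4k/(17k-15)$. In Step 1, Rule A has probability density $\alpha_0$ on $(0,\frac14)$ and $\alpha_1$ on $(\frac14,1)$, and Rule B has density $\beta$ on $(0,\frac14)$, where

$$\alpha_0=(3\eta-1)c,\qquad \alpha_1=(3\eta+1)c,\qquad \beta=3\eta c.$$

These values satisfy

$$\eta\alpha_0=\Bigl(\eta-\frac13\Bigr)\beta,\qquad \rho_k=2\eta\alpha_1=\Bigl(2\eta+\frac23\Bigr)\beta,\qquad \beta\le\alpha_1. \tag{2}$$

The segment from $a$ to $a'$ lies in $K$. Divide it into finitely many closed pieces, on each of which one sorted order of the coordinates is valid and neither $Z-X$ nor $X-\frac14$ changes sign. The probability of receiving different labels obeys the triangle inequality, and the lengths of the pieces add up to $\|a-a'\|_\infty$. We may therefore assume that there is only one piece.

Number the terminals in its sorted order. By Lemma 2.2, every list at $a$ or $a'$ is one of $\emptyset$, $\{1\}$, $\{1,2\}$, $\{1,2,3\}$. Equal lists give equal labels. For unequal lists, Step 2 gives the following probabilities.

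| Lists | Probability that the labels differ |
|---|---|
| $\emptyset$ and a nonempty list | $\eta$ |
| $\{1\}$ and $\{1,2\}$ | $1/2$ |
| $\{1,2\}$ and $\{1,2,3\}$ | $1/3$ |
| $\{1\}$ and $\{1,2,3\}$ | $2/3$ |

Let $d=a-a'$ and $\delta=\|d\|_\infty$. Let $x,y,z$ be the absolute changes in $X,Y,Z$ between the two points. Thus $x=|d_1-d_2|$, $y=|d_1+d_2|$, and $z=|(d_1+d_2)/2-d_3|$, so

$$x\le2\delta-y,\qquad z\le\delta+\frac y2. \tag{3}$$

Under Rule A the lists differ only if $t$ lies between the two values of $X$, and then one of them is empty. Under Rule B exactly one list is empty only if $t$ lies between the two values of $Y$. The latter event contributes at most $\beta\eta y$ to the probability we are bounding.

*Case 1. $X\ge1/4$ at both points.*

Rule A contributes at most $\alpha_1\eta x$. Under Rule B every nonempty list is $\{1\}$. By (2) and (3), the total is at most

$$\alpha_1\eta x+\beta\eta y\le2\eta\alpha_1\delta=\rho_k\delta.$$

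*Case 2. $X\le1/4$ at both points.*

Rule A contributes at most $\alpha_0\eta x$. Let $\beta I$ be the contribution of Rule B from thresholds at which both lists are nonempty. We claim that $I\le(4\delta-y)/3$.

*Subcase 2.1. $Z\ge X$ at both points.* A nonempty list has size one for $t<X$, size two for $X\le t<Z$, and size three for $t\ge Z$. Charge $1/2$ to each threshold between the two values of $X$, and $1/3$ to each threshold between the two values of $Z$. This covers all entries of the table, since $\frac12+\frac13\ge\frac23$. By (3),

$$I\le\frac x2+\frac z3\le\frac{2\delta-y}2+\frac{\delta+y/2}3=\frac{4\delta-y}3.$$

*Subcase 2.2. $Z\le X$ at both points.* A nonempty list has size one for $t<X$ and size three otherwise. Hence $I\le2x/3\le(4\delta-2y)/3$, and the claim holds here too.

The total in Case 2 is therefore at most

$$\eta\alpha_0(2\delta-y)+\beta\eta y+\beta\,\frac{4\delta-y}3.$$

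By (2) the terms in $y$ cancel, leaving $(2\eta+\frac23)\beta\delta=\rho_k\delta$. □

### 2.3. The Guarantee

**Voting Heuristic**

1. Compute a minimum cut for each split in an admissible family.
2. Compute the score vector $a(v)$ of each vertex.
3. Run Procedure Round, and return the edges $uv$ with $R(a(u))\ne R(a(v))$.

By Lemmas 2.1 and 2.3, the output $C$ is a multiterminal cut whose expected weight is at most

$$2\rho_k\,\mathbf E[\lambda(\sigma)]\le\rho_k\,opt(G). \tag{4}$$

If an edge belongs to none of the computed cuts, its ends have equal score vectors. So $C$ is contained in their union.

**Proof of Theorem 1a.** Use the Hadamard family. It remains only to remove the randomness.

The lists depend on $t$ only through comparisons with the values of $X,Y,Z$ at the vertices. Thus only $O(|V|)$ systems of lists occur, and we can try each of them with each default terminal. For each such choice, build the order one terminal at a time, always minimizing the conditional expectation of $w(C)$. These expectations are easy to compute, since the lists at the ends of an edge involve at most six terminals. The lightest cut found obeys (4). □

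**Proof of Theorem 2.** Use the family of all splits. Lemma 2.1b gives $2\bar\lambda\le opt(G)$. Since $C$ is always a multiterminal cut, (4) gives $opt(G)\le2\rho_k\bar\lambda$. Part (a) follows from $2\rho_k<64/17$. For Part (b),

$$opt(G)\le2\rho_k\bar\lambda_G\le2\rho_k\bar\lambda_{G'}\le\rho_k\,opt(G').\qquad\square$$

### 2.4. Reducing the Number of Flows

We use a theorem of Naor and Naor [15]. For every fixed $\gamma>0$, one can construct in time polynomial in $r$ a multiset $B\subseteq\mathbb F_2^r$ of size $O(r)$ such that, for every $b\ne0$, the average of $(-1)^{x\cdot b}$ over $x\in B$ lies in $[-\gamma,\gamma]$.

**Proof of Theorem 1b.** Fix $\gamma<1/4$ and use only the $O(\log k)$ Hadamard splits indexed by $B$. For distinct indices, we now have $|\mathbf E[\sigma_i\sigma_j]|\le\gamma$ and $\mathbf E[\sigma_i\sigma_j\sigma_l\sigma_m]\ge-\gamma$. Compute the scores as before, and correct them to

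$$\hat a_i(v)=\frac{\max\{0,\ a_i(v)-2\gamma\}}{1-2\gamma}.$$

Then $\hat a(s_i)=e_i$, and all corrected scores lie in $[0,1]$.

We claim that $\hat a(v)\in K$. Two original scores sum to at most $\mathbf E|\sigma_i+\sigma_j|\le1+\gamma$. It follows that any two corrected scores sum to at most 1, and hence any three sum to at most $3/2$. This handles four corrected scores of which one is zero. If all four are positive, (1) bounds the sum of the original scores by $\frac32+\frac72\gamma$. The corrected sum is then at most $(\frac32-\frac92\gamma)/(1-2\gamma)\le\frac32$.

The correction stretches distances by at most $1/(1-2\gamma)$. Each pair of terminals is separated by at most a fraction $(1+\gamma)/2$ of the splits. By the argument for Lemma 2.1b, rounding the corrected scores gives expected weight at most

$$\frac{1+\gamma}{1-2\gamma}\,\rho_k\,opt(G).$$

Choose $\gamma$ small enough, and remove the randomness as before. □

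For example, $\gamma=1/400$ gives a guarantee below both 1.9 and $2-2/k$ for every $k\ge4$.

## 3. Unions of Minimum Cuts

Consider families of cuts that cover all edges of the complete graph on $k$ vertices, and let $c(k)$ be the least possible sum of their sizes. It is known [10,11] that $c(k)=(k-1)^2$, except that $c(4)=8$ and $c(8)=48$. Thus $c(k)/\binom k2$ is exactly the ratio in Theorem 3.

The complete graph itself does not prove the theorem, because its cuts overlap and a union pays for each edge only once. We shall perturb it so that different splits cut each connection in different places.

**Proof of Theorem 3.** Let $M=2^{k+1}$. For each $i<j$, join $s_i$ to $s_j$ by a new path whose edges are numbered $-M,\dots,M$, starting from $s_i$. Give edge $t$ weight $1+\gamma t^2$. Join every interior vertex of the path to every terminal $s_l$ with $l\ne i,j$ by a *light* edge of weight $\gamma2^{l+1}$. Choose $\gamma>0$ so small that all the terms involving $\gamma$, summed over the network, total less than a prescribed $\varepsilon'<1$.

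Deleting the light edges and one edge of each path gives $opt(G)\le\binom k2+\varepsilon'$.

The structures for different pairs share only terminals, so a minimum cut treats each separately. By the choice of $\gamma$, it uses no edge of the path from $s_i$ to $s_j$ if $\sigma_i=\sigma_j$, and exactly one otherwise. In the latter case, negate $\sigma$ if necessary so that $\sigma_i=1$. Cutting edge $t$ leaves $M+t$ interior vertices on the positive side and $M-t$ on the negative side. Up to a term independent of $t$, the cost including light edges is

$$\gamma(t^2-2t\zeta),\qquad\text{where}\quad\zeta=\sum_{l\ne i,j}2^l\sigma_l .$$

Since $|\zeta|<M$, the unique best choice is $t=\zeta$. Moreover, $\zeta$ determines all the signs $\sigma_l$. So splits that are neither equal nor opposite never use the same path edge.

If a union of minimum cuts is a multiterminal cut, its splits must separate every pair of terminals. Discard repeated and opposite splits. Each remaining split contributes its own path edge for every pair it separates, so the union weighs at least $c(k)$. Letting $\varepsilon'$ tend to zero completes the proof. □

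## 4. Limits of Two-Terminal Cuts

Theorems 4 and 5a rest on one network. Throughout their proofs, $k=2h\ge4$ is even.

### 4.1. A Network of Cubes

The network $H$ has the following nonterminal vertices.

- For each triple $T\subseteq\{1,\dots,k\}$, there is a vertex $x_T$.
- For each quadruple $Q$ and each $i\in Q$, there is a vertex $y_{i,Q}$.

Join $y_{i,Q}$ to $s_i$ by an edge of weight 2, and to the three vertices $x_T$ with $i\in T\subset Q$ by edges of weight 1. The *gadget* of $Q$ consists of the 16 edges at its four $y$-vertices. Its 12 unit edges form a cube. Different gadgets share vertices but no edges.

**Lemma 4.1.** If $\sigma$ has $a$ positive entries and $b=k-a$ negative entries, then $\lambda_H(\sigma)=F(a)$, where

$$F(a)=2a\binom b3+2b\binom a3+4\binom a2\binom b2=\frac{ab}3\Bigl[(k-2)(k-3)+(a-1)(b-1)\Bigr].$$

**Proof.** Put $x_T$ on the side of the majority of $T$. Put $y_{i,Q}$ on the side of $s_i$, unless the other three members of $Q$ are all on the opposite side. A gadget then costs 0, 2, or 4 according as its terminals divide 4–0, 3–1, or 2–2. This is a cut of weight $F(a)$.

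We construct a flow of the same value. Let $\theta=2/3$ if $Q$ divides 3–1, and $\theta=1$ if it divides 2–2. Every triple $T\subset Q$ that meets both sides has a *lone* member $i$, whose sign differs from the other two. For each other $j\in T$, send $\theta/2$ units along

$$s_i,\ y_{i,Q},\ x_T,\ y_{j,Q},\ s_j,$$

directed from the positive terminal to the negative one. A unit edge carries at most $\theta\le1$.

In the 3–1 case three triples are used. The total flow is 2, and the weight-2 edges carry $2,\frac23,\frac23,\frac23$. In the 2–2 case all four triples are used. The total flow is 4, and each weight-2 edge carries $1+\frac12+\frac12$. Summing over the gadgets gives a feasible flow of value $F(a)$. □

**Lemma 4.2.** $opt(H)\ge8\left[\binom k4-\binom k3\right]$.

**Proof.** Fix an assignment. Call $Q$ *spoiled* if, for some $i\in Q$, the vertex $x_{Q-i}$ has label $i$. Each triple spoils at most one quadruple. It therefore suffices to show that the gadget of an unspoiled $Q$ costs at least 8.

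This gadget is the union of four edge-disjoint stars, centered at the vertices $y_{i,Q}$. Let $n_i$ be the number of $x$-neighbors of $y_{i,Q}$ that have label $i$. Since there are four $x$-vertices, $\sum_{i\in Q}n_i\le4$.

If $y_{i,Q}$ has label $i$, its star costs $3-n_i$. If it has a label $l\ne i$, its star costs at least 3, except when all three $x$-neighbors also have label $l$. In that case the star costs 2, and we call it *exceptional*. If no star is exceptional, the gadget costs at least $\sum_{i\in Q}(3-n_i)\ge8$.

Suppose the star at $y_{i,Q}$ is exceptional. Then $x_{Q-j}$ has label $l$ for all three $j\in Q-i$. Since $Q$ is unspoiled and $l\ne i$, we have $l\notin Q$. So at most one $x$-vertex of the gadget has a label in $Q$, and every $n_j$ is at most 1. Each of the four stars therefore costs at least 2. □

The second formula for $F$ shows that it is largest at $a=h$. As $k$ grows, the two lemmas give

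$$\max_\sigma\lambda_H(\sigma)=F(h)=\Bigl(\frac5{48}+o(1)\Bigr)k^4,\qquad opt(H)\ge\Bigl(\frac13-o(1)\Bigr)k^4. \tag{5}$$

### 4.2. Equal Cut Weights and Unequal Optima

For $1\le j\le h$, let $W_j$ consist of a complete graph with unit weights on $k$ nonterminals, the $i$th of which is joined to $s_i$ by an edge of weight $k-j$.

**Lemma 4.3.** If $\sigma$ has $a\le h$ positive entries, then $\lambda_{W_j}(\sigma)=a\,(k-\max\{a,j\})$.

**Proof.** The best cut with $t$ nonterminals on the positive side weighs $t(k-t)+(k-j)|t-a|$. This is concave in $t$ on $[0,a]$ and on $[a,k]$, so its minimum occurs at $0$, $a$, or $k$. The respective values are $a(k-j)$, $a(k-a)$, and $(k-a)(k-j)$. The third is at least the first. □

**Proof of Theorem 4.** Part (a) follows from (5). For Part (b), we shall express $F$ as a nonnegative combination of the functions in Lemma 4.3.

Put $\phi(a)=F(a)/a$, and define

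$$D_0=0,\qquad D_a=\phi(a)-\phi(a+1)\quad(1\le a<h),\qquad D_h=\phi(h)/h.$$

The formula for $F$ gives

$$3D_a=(k-2)(k-3)+(k-a-1)(3a-k)\qquad(1\le a<h),$$

$$3D_h=(k-2)(k-3)+(h-1)^2.$$

The first expression vanishes at $a=1$. Its derivative in $a$ is $4k-6a-3$, which is positive for $a\le h$. At $a=h-1$ its last term is $h(h-3)\le(h-1)^2$. Hence all the numbers $c_j=D_j-D_{j-1}$, $1\le j\le h$, are nonnegative.

Form $H'$ by taking a copy of $W_j$ with weights multiplied by $c_j$, for each positive $c_j$, and identifying corresponding terminals. A split with $a$ positive entries, $1\le a\le h$, has minimum cut weight $a\psi(a)$ in $H'$, where

$$\psi(a)=\sum_{j=1}^hc_j\,(k-\max\{a,j\}).$$

Now $\psi(h)=hD_h=\phi(h)$, and $\psi(a)-\psi(a+1)=c_1+\dots+c_a=D_a$ for $a<h$. Thus $\psi=\phi$. Every other split is constant or is the negative of one of these, so $\lambda_{H'}=\lambda_H$.

Finally, deleting the edges of all the complete graphs gives

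$$opt(H')\le\binom k2D_h=\binom k2\frac{F(h)}{h^2}<2F(h).$$

By (5), $opt(H)/opt(H')\ge8/5-o(1)$. □

### 4.3. Hiding the Optimal Cut

An edge that is left unsaturated by some maximum flow for $\sigma$ belongs to no minimum cut for $\sigma$. We use this fact to keep a light multiterminal cut out of all the relevant minimum cuts.

**Proof of Theorem 5a.** Obtain $G$ from $H$ by replacing each $x_T$ with a triangle on vertices $x_{T,i}$, $i\in T$, whose edges have weight $5h/6$. Each edge from $y_{i,Q}$ to $x_T$ now ends at $x_{T,i}$. The triangle edges form a multiterminal cut, so

$$opt(G)\le\frac{5h}2\binom k3=\Bigl(\frac5{24}+o(1)\Bigr)k^4.$$

Let $\sigma$ be balanced, and take the flow constructed in Lemma 4.1. Suppose $T$ has lone member $i$. Of the quadruples containing $T$, exactly $h-1$ divide 2–2 and $h-2$ divide 3–1. The flow through $x_T$ can therefore be carried by the two triangle edges at $x_{T,i}$, each with load

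$$\frac12(h-1)+\frac13(h-2)=\frac{5h-7}6<\frac{5h}6 .$$

This flow is still maximum, because every cut of $H$ gives a cut of $G$ with the same weight.

So no triangle edge lies in a minimum cut of a balanced split. A multiterminal cut of $G$ that avoids the triangle edges is also a multiterminal cut of $H$. By (5), it weighs at least $(\frac85-o(1))\,opt(G)$. □

**Proof of Theorem 5b.** Take nonterminals $o_1,\dots,o_5$, and a nonterminal $p_{ij}$ for each ordered pair $i\ne j$. Join $p_{ij}$ to $s_i$ with weight 2 and to $o_i$ with weight 1. For each $i<j$, add two *hidden* edges: $p_{ij}p_{ji}$ with weight $2+\gamma$, and $o_io_j$ with weight $\frac13+\gamma$, where $\gamma>0$. The hidden edges form a multiterminal cut of weight $\frac{70}3+20\gamma$.

Up to symmetry and negation, a nonconstant split has positive side $\{s_1\}$ or $\{s_1,s_2\}$. In both cases, send 2 units along $s_i,p_{ij},p_{ji},s_j$ for every positive $i$ and negative $j$. In the first case this saturates all edges at $s_1$, so the flow is maximum.

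In the second case, also send $1/3$ along

$$s_i,\ p_{ii'},\ o_i,\ o_j,\ p_{jj'},\ s_j$$

for each $i\in\{1,2\}$ and $j\in\{3,4,5\}$. Here $i'=3-i$, and $j'$ is any other member of $\{3,4,5\}$. The flow is feasible and has value 14. This equals the weight of the edges leaving $\{s_1,s_2,p_{12},p_{21}\}$, so it is maximum. In neither case is a hidden edge saturated.

Now contract the hidden edges. This leaves one vertex $o$ and, for each pair $\{i,j\}$, a vertex joined with weight 2 to each of $s_i$, $s_j$, and $o$. Suppose an assignment gives $o$ label $l$. The four pairs containing $l$ cost at least 2 each, and the other six cost at least 4 each. Every multiterminal cut avoiding the hidden edges thus weighs at least 32. As $\gamma$ tends to zero, $32/(\frac{70}3+20\gamma)$ tends to $48/35$. □

## 5. Related Results and Open Problems

If only the weight of an optimal cut is wanted, the number of flows need not depend on $k$. We always have $0\le\lambda(\sigma)\le opt(G)$, and Theorem 2 gives $\bar\lambda\ge opt(G)/4$. By Chebyshev's inequality, $O(1/\varepsilon^2)$ random splits estimate $\bar\lambda$ within a factor of $1\pm\varepsilon$ with probability at least 0.99. A constant number of maximum flows therefore locates $opt(G)$ within a factor of 1.9, with the same probability.

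Theorem 2 also applies to networks that preserve two-terminal cuts only approximately. If $\lambda_G(\sigma)\le\lambda_{G'}(\sigma)\le q\,\lambda_G(\sigma)$ for all splits, then

$$opt(G)/\rho_k\le opt(G')\le q\rho_k\,opt(G).$$

The main open problem is to close the gap between $8/5$ and $32/17$. Our rounding uses only one constraint on the scores and never lists more than three terminals, while our lower bound uses gadgets on only four. Either might be improved.

A second problem concerns unbalanced splits. Theorem 4b shows that their weights cannot bring the factor below $8/5$, but the cuts themselves may be more informative. The union of minimum cuts for all splits always contains a multiterminal cut within $4/3$ of optimal when $k\le4$ [6], and Theorem 5b shows that this fails at $k=5$. For arbitrary $k$, we know only that the best factor lies between $48/35$ and $32/17$. Is it less than $8/5$, and if so, do polynomially many splits suffice?

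## REFERENCES

1. H. ANGELIDAKIS, Y. MAKARYCHEV, AND P. MANURANGSI, "An improved integrality gap for the Călinescu–Karloff–Rabani relaxation for multiway cut," in *Proc. IPCO* (2017); arXiv:1611.05530.
2. Y. BOYKOV, O. VEKSLER, AND R. ZABIH, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.* **23** (2001), 1222–1239.
3. J. BRAKENSIEK, N. HUANG, A. POTECHIN, AND U. ZWICK, "Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes," in *Proc. STOC* (2026); arXiv:2603.28700.
4. G. CĂLINESCU, H. KARLOFF, AND Y. RABANI, "An improved approximation algorithm for multiway cut," *J. Comput. System Sci.* **60** (2000), 564–574.
5. B. V. CHERKASSKY, "A solution of a problem on multicommodity flows in a network," *Ekonom. i Mat. Metody* **13** (1977), 143–151 (in Russian).
6. E. DAHLHAUS, D. S. JOHNSON, C. H. PAPADIMITRIOU, P. D. SEYMOUR, AND M. YANNAKAKIS, "The complexity of multiterminal cuts," *SIAM J. Comput.* **23** (1994), 864–894.
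7. A. FREUND AND H. KARLOFF, "A lower bound of $8/(7+\frac1{k-1})$ on the integrality ratio of the Călinescu–Karloff–Rabani relaxation for multiway cut," *Inform. Process. Lett.* **75** (2000), 43–50.
8. I. GRIDCHYN AND V. KOLMOGOROV, "Potts model, parametric maxflow and $k$-submodular functions," in *Proc. ICCV* (2013); arXiv:1310.1771.
9. T. HAGERUP, J. KATAJAINEN, N. NISHIMURA, AND P. RAGDE, "Characterizing multiterminal flow networks and computing flows in networks of small treewidth," *J. Comput. System Sci.* **57** (1998), 366–375.
10. F. JAEGER, A. KHELLADI, AND M. MOLLARD, "On shortest cocycle covers of graphs," *J. Combin. Theory Ser. B* **39** (1985), 153–163.
11. M. KLUGERMAN, A. RUSSELL, AND R. SUNDARAM, "On embedding complete graphs into hypercubes," *Discrete Math.* **186** (1998), 289–293.
12. J. LI AND D. PANIGRAHI, "Deterministic min-cut in poly-logarithmic max-flows," in *Proc. FOCS* (2020).
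13. L. LOVÁSZ, "On some connectivity properties of Eulerian graphs," *Acta Math. Acad. Sci. Hungar.* **28** (1976), 129–138.
14. K. MAKARYCHEV AND Y. MAKARYCHEV, "Metric extension operators, vertex sparsifiers and Lipschitz extendability," in *Proc. FOCS* (2010).
15. J. NAOR AND M. NAOR, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.* **22** (1993), 838–856.
16. L. ZHAO, H. NAGAMOCHI, AND T. IBARAKI, "Greedy splitting algorithms for approximating multiway partition problems," *Math. Programming* **102** (2005), 167–183.
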